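# Solvability of Relaxed Pseudomonotone Equilibrium Problems on Weakly Compact Convex Sets under Norm Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for equilibrium problems on a weakly compact convex subset of a real Banach space. The bifunction vanishes on the diagonal, is convex and continuous on the whole space in its second variable, and is upper semicontinuous in its first variable for the norm topology. It also satisfies a sign condition along segments which is weaker than pseudomonotonicity. No weak continuity is assumed. It follows that a multivalued variational inequality on such a set is solvable whenever its operator is relaxed (weakly) pseudomonotone and norm-to-weak\* upper semicontinuous, with nonempty weak\* compact convex values. The values need not be norm compact. For weakly pseudomonotone vector variational inequalities with a continuous operator, the usual weak closedness assumption on the ordering cones can be replaced by norm closedness. An example shows that the solution set need not be weakly closed and that the operator need not have any quasimonotone selection.

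*2020 Mathematics Subject Classification:* 47J20, 49J40, 47H04, 90C33.

*Key words and phrases:* Equilibrium problem, relaxed pseudomonotonicity, multivalued variational inequality, vector variational inequality, weak continuity.

## 1. Introduction

Let $X$ be a real Banach space, let $C\subset X$ be nonempty, closed and convex, and let $f:C\times X\to\mathbb R$ vanish on the diagonal and be convex in its second variable. We study the equilibrium problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C, \tag{1.1}$$

whose solution set is written $Sol(C,f)$. Suppose that $F:C\rightrightarrows X^*$ has nonempty weak\* compact convex values and that $f(x,y)=\max_{u\in F(x)}\langle u,y-x\rangle$. Then (1.1) becomes the multivalued variational inequality

$$\text{Find } x^*\in C,\ u^*\in F(x^*) \text{ such that } \langle u^*,y-x^*\rangle\ge0\quad\forall y\in C. \tag{1.2}$$

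Anh, Thang and Thach [1] gave a Halpern projection method for (1.2) in Hilbert space, with $F$ pseudomonotone and Lipschitz continuous in the Hausdorff distance. Thang and Khoa [19] carried the method over to (1.1). They assume that $f$ is pseudomonotone and jointly weakly continuous, that its subdifferentials satisfy a Hausdorff–Lipschitz estimate, and that a solution exists.

These papers aim at problems that are both multivalued and infinite-dimensional, and their hypotheses restrict both features. Joint weak continuity already fails for $f(x,y)=\langle x,y-x\rangle$ on $\ell_2$. Pseudomonotonicity, imposed on all elements of $F(x)$ and $F(y)$, forces each value of a Hausdorff continuous operator on an open set to lie on a single ray (Remark 4.1).

Step 2 of the algorithm in [19] selects one subgradient at the new point in response to a subgradient already chosen. It is natural to impose pseudomonotonicity in the same way:

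$$u\in F(x),\ \langle u,y-x\rangle\ge0\quad\Longrightarrow\quad \langle v,y-x\rangle\ge0\ \text{ for some } v\in F(y). \tag{1.3}$$

This is a known condition, usually called weak pseudomonotonicity; see [7, 16, 20] for it and its vector versions. We say *relaxed pseudomonotonicity*, to avoid confusion with the weak topology. It allows values with nonempty interior. The first question for this class is whether solutions exist without weak continuity.

There are two classical routes to existence. Fan's minimax inequality [12] requires $f(\cdot,y)$ to be weakly upper semicontinuous. Minty's argument, used for pseudomonotone bifunctions in [5], passes to a dual problem whose constraint sets are closed and convex. Under (1.3) these sets are

$$\Big\{x\in C:\ \max_{v\in F(y)}\langle v,y-x\rangle\ge0\Big\},\qquad y\in C, \tag{1.4}$$

and they are complements of convex sets. For bounded $C$ they are weakly closed when $F(y)$ is norm compact, but not in general. The existence theorems known to us therefore assume compactness or weak closedness in some form [7, 16, 20]. Inclusions with the related relaxed one-sided Lipschitz property are studied in [3] in finite dimensions and in [17] in Hilbert spaces.

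We show that semicontinuity in the norm topology suffices. Our main result, Theorem 3.9, is the following.

> *Let $C$ be weakly compact, let $f(x,\cdot)$ be convex and continuous on $X$ with $f(x,x)=0$, and let $f(\cdot,y)$ be norm upper semicontinuous for every $y\in X$. Suppose that, whenever $x,y\in C$ and $f(x,\cdot)\ge0$ on $[x,y]$, one also has $f(\cdot,y)\ge0$ on $[x,y]$. Then (1.1) has a solution.*

In particular, (1.2) is solvable on weakly compact convex sets under (1.3) and norm-to-weak\* upper semicontinuity. To our knowledge this is new even for Hausdorff–Lipschitz operators on the unit ball of a Hilbert space. The classical theorems typically need semicontinuity only along segments, so ours does not formally contain them. It is an existence theorem, and we make no claim about the convergence of a numerical method.

The proof does not take weak limits of approximate solutions, since these may fail to be solutions. As in Halpern's method, we fix an anchor, and we study the problem on balls centered there. The main step moves a small compact set of points, which jointly satisfy the required inequalities, without letting it spread. Such a set can then be contracted to a single point. The control of the spread resembles Blackwell's approachability argument [6]. Choosing the anchor as a point of differentiability of a convex function is an idea from the theory of farthest points; compare [2].

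Section 2 collects definitions and tools. Section 3 proves the main theorem. Section 4 treats multivalued and vector variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

Topological terms refer to the norm topology unless stated otherwise. We write $B(x,r)$ for the closed ball, and $\sigma_U(v)=\sup_{u\in U}\langle u,v\rangle$ for $U\subset X^*$. A *cone* is a set, possibly empty, that is closed under multiplication by positive scalars.

**Definition 2.1.** A bifunction $f$ is called

(i) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(ii) *relaxed pseudomonotone* on $C$ if, for all $x,y\in C$,
$$f(x,w)\ge0\ \ \forall w\in[x,y]\quad\Longrightarrow\quad f(z,y)\ge0\ \ \forall z\in[x,y].$$

**Definition 2.2.** An operator $F:\Omega\rightrightarrows X^*$, where $\Omega\subset X$, is called

(i) *relaxed pseudomonotone* if (1.3) holds for all $x,y\in\Omega$;

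(ii) *relaxed quasimonotone* if, for all $x,y\in\Omega$, the conclusion of (1.3) holds whenever $\langle u,y-x\rangle>0$ for some $u\in F(x)$.

For single-valued operators these are the usual notions of pseudomonotonicity and quasimonotonicity.

We use the following known results.

**Lemma 2.3.**

(i) ([8]) *If $C$ is a weakly compact subset of a Banach space $X$, there are a reflexive Banach space $Y$ and an injective bounded linear map $j:Y\to X$ such that $C$ lies in the image of the unit ball of $Y$.*

(ii) (Troyanski and Asplund; see [9]) *A reflexive Banach space has an equivalent norm which is locally uniformly convex and Fréchet differentiable away from $0$. The square of this norm is continuously differentiable. Every continuous convex function on a reflexive space is Fréchet differentiable on a dense set.*

(iii) ([10]) *Let $\Psi$ be bounded and upper semicontinuous on a nonempty closed set $C\subset X$, and let $\alpha,\beta>0$. There is $\bar x\in C$ such that $\Psi(\bar x)\ge\sup_C\Psi-\alpha$ and $\Psi(x)\le\Psi(\bar x)+\beta\|x-\bar x\|$ for all $x\in C$.*

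(iv) ([11]) *A multivalued self-map of a nonempty weakly compact convex set has a fixed point if its values are nonempty and convex and its graph is weakly closed.*

**Lemma 2.4.** *Let $\Omega\subset X$ and $h:\Omega\times X\to\mathbb R$. If every $h(x,\cdot)$ is convex and continuous and every $h(\cdot,y)$ is upper semicontinuous, then $h$ is jointly upper semicontinuous.*

*Proof.* Let $(x_n,y_n)\to(x,y)$. The convex function $\sup_n h(x_n,\cdot)$ is finite and lower semicontinuous on a Banach space, so it is bounded above by some $M$ near $y$. Put $\epsilon_n=\|y_n-y\|^{1/2}$ and write $y_n=(1-\epsilon_n)y+\epsilon_ny_n'$ with $y_n'\to y$. For large $n$,
$$h(x_n,y_n)\le(1-\epsilon_n)h(x_n,y)+\epsilon_nM.$$
Taking upper limits finishes the proof. □

**Lemma 2.5.** *Let $L$ be nonempty, weakly compact and convex. For each $y\in L$, let $O_y$ be a relatively weakly open subset of $L$ containing $y$, and let $P_y$ be a closed convex set not containing $y$. Then there are $k\in L$ and a finite set $I\subset L$ such that*
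$$k\in\bigcap_{y\in I}O_y\qquad\text{and}\qquad L\cap\bigcap_{y\in I}P_y=\emptyset .$$

*Proof.* Choose a finite set $J\subset L$ such that the relatively weakly open sets $O_y\setminus P_y$, $y\in J$, cover $L$. For $k\in L$ put
$$I(k)=\{y\in J:k\in O_y\},\qquad \Gamma(k)=L\cap\bigcap_{y\in I(k)}P_y .$$
The values of $\Gamma$ are convex. Its graph is weakly closed, because its complement in $L\times L$ is $\bigcup_{y\in J}O_y\times(L\setminus P_y)$. By the choice of $J$, the map $\Gamma$ has no fixed point. Lemma 2.3 (iv) shows that $\Gamma(k)=\emptyset$ for some $k$. Take $I=I(k)$. □

## 3. Existence of solutions

### 3.1. Assumption

We impose the following conditions on $f:C\times X\to\mathbb R$.

$A_1$. For every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and continuous on $X$.

$A_2$. For every $y\in X$, $f(\cdot,y)$ is upper semicontinuous on $C$.

$A_3$. $f$ is relaxed pseudomonotone on $C$.

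**Remark 3.1.** Assume $A_1$.

(a) Pseudomonotonicity implies $A_3$. Indeed, let $z\in(x,y)$ and $f(z,y)<0$. Convexity and $f(z,z)=0$ give $f(z,x)>0$, and so $f(x,z)<0$.

(b) Condition $A_3$ also holds if every $f(\cdot,y)$ is quasiconcave, because then $f(z,y)\ge\min\{f(x,y),0\}$ for $z\in[x,y]$.

The proof uses only the cones of descent directions of $f$. For a map $N:C\rightrightarrows X$, write $A(x)=x+N(x)$ and consider two conditions.

$C_1$. Every $N(x)$ is a convex cone not containing $0$, and the graph of $N$ is open in $C\times X$.

$C_2$. If $x,y\in C$ and $y\notin A(x)$, then $y\notin A(z)$ for every $z\in[x,y]$.

**Lemma 3.2.** *Under $A_1$–$A_3$, the map*
$$N(x)=\{v\in X:\ f(x,x+\lambda v)<0\text{ for some }\lambda>0\}$$
*satisfies $C_1$ and $C_2$. If $x\in C$ and $A(x)\cap C=\emptyset$, then $x\in Sol(C,f)$.*

*Proof.* The cone $N(x)$ is generated by the convex set $\{v:f(x,x+v)<0\}$, which does not contain $0$. The graph of $N$ is open by Lemma 2.4. This gives $C_1$.

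Let $x,y\in C$ and $y\notin A(x)$, so that $f(x,\cdot)\ge0$ on $[x,y]$. The cases $z=x$ and $z=y$ of $C_2$ are immediate. If $z\in(x,y)$ and $y\in A(z)$, convexity gives $y'\in(z,y]$ with $f(z,y')<0$. This contradicts $A_3$ for the pair $x,y'$.

The last assertion holds because $f(x,y)<0$ implies $y\in A(x)$. □

### 3.2. Moving and contracting approximate solutions

We shall argue by contradiction. From here through Lemma 3.7, $X$ is reflexive and has a norm as in Lemma 2.3 (ii), the set $C$ has diameter at most $1$, the map $N$ satisfies $C_1$ and $C_2$, and

$$A(x)\cap C\ne\emptyset\qquad\forall x\in C. \tag{3.1}$$

By $C_1$ and (3.1), for each $\bar x\in C$ there are $y_0\in C$ and $\rho\in(0,1)$ such that

$$B(y_0,\rho)\subset A(z)\qquad\forall z\in C\cap B(\bar x,2\rho). \tag{3.2}$$

Given these data, write $y^{[\kappa]}=(1-\kappa)y+\kappa y_0$ for $y\in X$ and $0<\kappa\le1$. If $y\in C$, then $y^{[\kappa]}\in C$ and $\|y^{[\kappa]}-y\|\le\kappa$. Since $A(z)$ is open and convex, for $z$ as in (3.2) we have

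$$y\in\overline{A(z)}\ \Longrightarrow\ y^{[\kappa]}\in A(z), \tag{3.3}$$

$$y\in A(z)\ \Longrightarrow\ B(y^{[\kappa]},\kappa\rho)\subset A(z). \tag{3.4}$$

**Definition 3.3.** Let $\delta\ge0$. A point $x\in C$ *$\delta$-blocks* a set $K\subset C$ if for every $y\in K$ there is $z\in C\cap B(x,\delta)$ with $y\notin A(z)$.

The point $z$ may depend on $y$. For nonempty $K\subset C$, put $K^{+\eta}=\{y\in C:\operatorname{dist}(y,K)\le\eta\}$.

**Lemma 3.4.** *Let $\bar x,y_0,\rho$ satisfy (3.2), and let $x\in C\cap B(\bar x,\rho)$. Let $K\subset C$ be nonempty, closed and convex, and put $D=\sup_{y\in K}\|y-x\|$. Suppose that $\delta\ge0$, $t\in(0,1)$ and $\delta+tD<\rho$, and that $x$ $\delta$-blocks $K^{+\eta}$ for some $\eta>0$. Then for every $\delta'>(1-t)\delta$ there is $k\in K$ such that $(1-t)x+tk$ $\delta'$-blocks $K$.*

*Proof.* Put $S=t/(1-t)$ and $q=\|\cdot\|^2$. Choose $\epsilon>0$, and decrease $\eta$ if necessary, so that $\eta<1$ and the number $\delta_1=(\delta^2+\epsilon S)^{1/2}$ satisfies

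$$\delta_1+t(D+\eta)<\rho,\qquad (1-t)\delta_1+\eta\le\delta'. \tag{3.5}$$

For $s\in[0,S]$ let $L_s=K^{+\eta(S-s)/(2S)}$. These sets are weakly compact and convex, and they decrease from $L_0=K^{+\eta/2}$ to $L_S=K$.

Call $(s,c,W)$ a *state* if $s\in[0,S]$, $c\in s(L_0-x)$, $W\subset X$ is nonempty and norm compact, and the following hold:

(a) $q(w)\le\delta^2+\epsilon s$ for all $w\in W$;

(b) the set $Z=x+\dfrac{c+W}{1+s}$ is contained in $C$;

(c) for every $y\in L_s$ there is $z\in Z$ with $y\notin A(z)$.

Define a partial order by setting $(s,c,W)\preceq(s',c',W')$ when
$$s\le s',\qquad \|c'-c\|\le s'-s,\qquad W\subset W'\subset W+B(0,s'-s).$$

*Step 1: a state exists.* If $y\in L_0$, then $y^{[\eta/2]}\in K^{+\eta}$. So there is $z_y\in C\cap B(x,\delta)$ with $y^{[\eta/2]}\notin A(z_y)$. By (3.3), $y\notin\overline{A(z_y)}$. The complements of the closed convex sets $\overline{A(z_y)}$ thus form a weakly open cover of $L_0$. Take a finite subcover and let $W$ consist of the corresponding vectors $z_y-x$. Then $(0,0,W)$ is a state.

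*Step 2: a maximal state exists.* Consider a nonempty chain. Its members are determined and ordered by their first coordinates, so it has a cofinal nondecreasing sequence $(s_n,c_n,W_n)$. Then $s_n\to s_\infty$ and $c_n\to c_\infty\in s_\infty(L_0-x)$. Let $W_\infty$ be the closure of $\bigcup_nW_n$. For every $n$,
$$W_\infty\subset W_n+B(0,s_\infty-s_n).$$
Hence $W_\infty$ is totally bounded, and therefore compact.

Properties (a) and (b) pass to the limit. For (c), let $y\in L_{s_\infty}$. Choose $w_n\in W_n$ such that $z_n=x+(c_n+w_n)/(1+s_n)$ satisfies $y\notin A(z_n)$. A subsequence of $(w_n)$ converges in $W_\infty$. The corresponding limit $z$ of $(z_n)$ satisfies $y\notin A(z)$ by $C_1$.

Thus $(s_\infty,c_\infty,W_\infty)$ is an upper bound of the chain. Zorn's lemma gives a maximal state $(s,c,W)$.

*Step 3: the maximal state has $s=S$.* Suppose that $s<S$. Since $q'$ is continuous and $W$ is compact, there is $\tau\in(0,S-s]$ such that

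$$q(w+\tau\xi)\le q(w)+\tau\langle q'(w),\xi\rangle+\frac{\epsilon\tau}2\qquad\forall w\in W,\ \|\xi\|\le1. \tag{3.6}$$

Put $s'=s+\tau$ and $\kappa=\eta\tau/(2S)$, and abbreviate $y^{[\kappa]}$ to $\hat y$. For $y\in L_{s'}$ we have $\hat y\in L_s$. By (c), there is $w_y\in W$ such that $z_y=x+(c+w_y)/(1+s)$ satisfies $\hat y\notin A(z_y)$. Define

$$z_y'=\frac{(1+s)z_y+\tau\hat y}{1+s'}=x+\frac{c+w_y+\tau(\hat y-x)}{1+s'} . \tag{3.7}$$

This point lies in $[z_y,\hat y]$, so $\hat y\notin A(z_y')$ by $C_2$. Also $\|z_y'-x\|\le t(D+\eta)+\delta_1<\rho$. Hence (3.3) applies and gives $y\notin\overline{A(z'_y)}$.

Apply Lemma 2.5 on $L_{s'}$ with
$$P_y=\overline{A(z_y')},\qquad O_y=\Big\{k\in L_{s'}:\ \langle q'(w_y),\hat y-\hat k\rangle<\frac\epsilon2\Big\}.$$
With the resulting $k$ and $I$, set
$$c'=c+\tau(\hat k-x),\qquad W'=W\cup\{w_y+\tau(\hat y-\hat k):y\in I\}.$$

We check that $(s',c',W')$ is a state. Convexity gives $c'\in s'(L_0-x)$. Property (a) follows from (3.6), because $k\in O_y$ for $y\in I$. The set $x+(c'+W')/(1+s')$ consists of the points $z_y'$, $y\in I$, together with convex combinations of $\hat k$ and points of $Z$. This gives (b). Property (c) holds because $L_{s'}\cap\bigcap_{y\in I}P_y=\emptyset$.

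Since $C$ has diameter at most $1$, the new state is strictly larger than $(s,c,W)$. This contradicts maximality.

*Step 4: conclusion.* We have $c=S(k_0-x)$ for some $k_0\in L_0$, and $1/(1+S)=1-t$. By (a),
$$Z\subset B\big((1-t)x+tk_0,\ (1-t)\delta_1\big).$$
Choose $k\in K$ with $\|k-k_0\|\le\eta$. The assertion follows from (b), (c) and (3.5). □

For an anchor $a\in X$, define
$$K_r=\{y\in C:\|y-a\|\le r\},\qquad g_a(x)=\operatorname{dist}(a,A(x)\cap C)\quad(x\in C).$$
If $K_r\neq\emptyset$, then $K_r^{+\eta}\subset K_{r+\eta}$. By $C_1$, the function $g_a$ is upper semicontinuous. By (3.1) and the cone property, $x\in\overline{A(x)\cap C}$. Consequently

$$\operatorname{dist}(a,C)\le g_a(x)\le\|x-a\|. \tag{3.8}$$

The next lemma replaces the many points $z$ of Definition 3.3 by one.

**Lemma 3.5.** *Let $\bar x,y_0,\rho$ satisfy (3.2). Suppose that $x\in C\cap B(\bar x,\rho/2)$ $\delta$-blocks $K_r$, where $0<\sqrt\delta\le\rho/4$. Then there is $x^*\in C$ with*
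$$\|x^*-x\|\le2\sqrt\delta,\qquad g_a(x^*)\ge r-\frac{16\sqrt\delta}{\rho}.$$

*Proof.* We first prove the following claim, in which $x$ may be any point of $C\cap B(\bar x,\rho)$.

*Claim.* If $x$ $\delta$-blocks $K_r$ and $0<\sqrt\delta\le\rho/4$, then some $x'\in C$ with $\|x'-x\|\le\sqrt\delta/2$ $\frac9{16}\delta$-blocks $K_{r-4\sqrt\delta/\rho}$.

Put $\ell=\sqrt\delta$ and $\kappa=2\sqrt\delta/\rho$. Then $\kappa\le1/2$ and $2\delta/\ell=\kappa\rho$. If $K_{r-\kappa}$ is empty, take $x'=x$. Otherwise let
$$K=x+\ell(K_{r-\kappa}-x)\subset C.$$

We show that $x$ $\delta$-blocks $K^{+\delta}$. A point $p$ of this set has the form $p=x+\ell(y-x)+e$, where $y\in K_{r-\kappa}$ and $\|e\|\le\delta$. Since $y^{[\kappa]}\in K_r$, there is $z\in C\cap B(x,\delta)$ with $y^{[\kappa]}\notin A(z)$. Suppose that $p\in A(z)$. Then $y_1=z+(p-z)/\ell$ belongs to $A(z)$, and
$$\|y_1-y\|=\frac{\|(1-\ell)(x-z)+e\|}{\ell}\le\kappa\rho .$$
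By (3.4), $y^{[\kappa]}\in B(y_1^{[\kappa]},\kappa\rho)\subset A(z)$, a contradiction. Hence $p\notin A(z)$.

Apply Lemma 3.4 to $K$ with $t=1/2$ and $\delta'=9\delta/16$. This is allowed because $D\le\ell$ and $\delta+\ell/2<\rho$. We obtain a point
$$x'=x+\frac\ell2(k-x),\qquad k\in K_{r-\kappa},$$
which $\delta'$-blocks $K$.

Now let $y\in K_{r-2\kappa}$. Put $\mu=\ell/(2-\ell)$ and $p=(1-\mu)x'+\mu y^{[\kappa]}$. Both $k$ and $y^{[\kappa]}$ lie in $K_{r-\kappa}$, and $(1-\mu)(1-\ell/2)=1-\ell$. Hence $p\in K$, and there is $z\in C\cap B(x',\delta')$ with $p\notin A(z)$. Note that $z\in B(\bar x,2\rho)$. By the cone property, the point
$$z+\frac{p-z}{\mu}=y^{[\kappa]}+\Big(\frac1\mu-1\Big)(x'-z)$$
is not in $A(z)$. Its distance from $y^{[\kappa]}$ is at most $2\delta/\ell=\kappa\rho$. By (3.4), $y\notin A(z)$. This proves the claim.

Apply the claim repeatedly, starting from $x_0=x$, with $\sqrt{\delta_j}=(3/4)^j\sqrt\delta$. Since $\sum_j\sqrt{\delta_j}=4\sqrt\delta$, the points $x_j$ stay within $2\sqrt\delta\le\rho/2$ of $x$. So the claim remains applicable, and $x_j$ converges to some $x^*\in C\cap B(x,2\sqrt\delta)$.

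Every $x_j$ $\delta_j$-blocks $K_{r-16\sqrt\delta/\rho}$. For each $y$ in this set there are therefore points $z_j\to x^*$ with $y\notin A(z_j)$. By $C_1$, $y\notin A(x^*)$. This gives the bound on $g_a(x^*)$. □

### 3.3. Choice of the anchor and the main theorem

Define
$$R(a)=\sup_{x\in C}g_a(x),\qquad a\in X .$$
This function is finite by (3.8). It is convex and $1$-Lipschitz, being a supremum of distances to convex sets.

**Lemma 3.6.** *For every $a\in X$ and $\theta>0$ there is $\bar x\in C$ with*
$$g_a(\bar x)\ge R(a)-2\theta,\qquad \|\bar x-a\|\le g_a(\bar x)+\theta .$$

*Proof.* Apply Lemma 2.3 (iii) to $\Psi(x)=g_a(x)-\theta\|x-a\|$ with $\alpha=\theta$ and $\beta=\theta^2$. The resulting point $\bar x$ satisfies the first inequality, because $C$ has diameter at most $1$. Put $r=g_a(\bar x)$, choose $y_0,\rho$ as in (3.2), and let $t=\rho/4$.

We claim that for every $\epsilon>0$ there are $k\in K_r$ and $x^*\in C$ with

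$$\|x^*-(1-t)\bar x-tk\|\le\epsilon,\qquad g_a(x^*)\ge r-\epsilon. \tag{3.9}$$

If $r=\operatorname{dist}(a,C)$, take for $k$ a nearest point of $C$ to $a$, put $x^*=(1-t)\bar x+tk$, and use (3.8). Otherwise choose $r_1\in(\operatorname{dist}(a,C),r)$ with $r_1>r-\epsilon/2$. Then $\bar x$ $0$-blocks $K_{r_1}^{+\eta}$ for $0<\eta<r-r_1$. Lemma 3.4 with a sufficiently small $\delta'>0$, followed by Lemma 3.5, gives (3.9).

From (3.9) we get $\|x^*-\bar x\|\le t+\epsilon$ and $\|x^*-a\|\le(1-t)\|\bar x-a\|+tr+\epsilon$. Hence
$$\theta t\big(\|\bar x-a\|-r\big)-(1+\theta)\epsilon\le\Psi(x^*)-\Psi(\bar x)\le\theta^2(t+\epsilon).$$
Letting $\epsilon\to0$ gives the second inequality. □

**Lemma 3.7.** *There are $a\in X$ and $\bar x\in C$ such that, with $R=R(a)$:*

(i) $g_a(\bar x)=\|\bar x-a\|=R$;

(ii) *if $x_j\in C$, $g_a(x_j)\to R$ and $\limsup_j\|x_j-a\|\le R$, then $x_j\to\bar x$;*

(iii) *for every $\tau>0$ there is $\delta(\tau)>0$ such that $\bar x$ $\delta(\tau)$-blocks $K_{R+\tau}$, and $\delta(\tau)\to0$ as $\tau\to0$.*

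*Proof.* By (3.1), $X\neq\{0\}$, so $X\setminus C$ is a nonempty open set. Choose $a\notin C$ at which $R(\cdot)$ has a Fréchet derivative $n$.

For $x\in C$ we have $g_a(x)>0$. Separate $A(x)\cap C$ from the open ball of radius $g_a(x)$ about $a$. This gives $n_x\in X^*$ with $\|n_x\|=1$ and

$$\langle n_x,a-y\rangle\ge g_a(x)\qquad\forall y\in\overline{A(x)\cap C}. \tag{3.10}$$

In particular, (3.10) holds for $y=x$. It also implies $R(a+h)\ge g_a(x)+\langle n_x,h\rangle$ for every $h\in X$. Hence, for every $s>0$,
$$s\|n_x-n\|\le R-g_a(x)+\sup_{\|h\|=s}\big(R(a+h)-R-\langle n,h\rangle\big).$$
The last term is $o(s)$ as $s\to0$. Therefore

$$g_a(x_j)\to R\quad\Longrightarrow\quad\|n_{x_j}-n\|\to0, \tag{3.11}$$

and in particular $\|n\|=1$.

By reflexivity there is $\bar x\in X$ with $\|a-\bar x\|=\langle n,a-\bar x\rangle=R$. For any sequence $(y_j)$ in $X$,

$$\limsup_j\|a-y_j\|\le R\le\liminf_j\langle n,a-y_j\rangle\quad\Longrightarrow\quad y_j\to\bar x. \tag{3.12}$$

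Indeed, the hypothesis gives $\|a-y_j\|\to R$ and $\|(a-y_j)+(a-\bar x)\|\to2R$, and the norm is locally uniformly convex.

Assertion (ii) follows from (3.10) with $x=y=x_j$, together with (3.11) and (3.12). Lemma 3.6 supplies a sequence as in (ii). Thus $\bar x\in C$, and $g_a(\bar x)=R$ by upper semicontinuity. This proves (i).

By (3.11), $n_{\bar x}=n$. Put
$$\delta(\tau)=\sup\{\|y-\bar x\|:\ y\in A(\bar x)\cap K_{R+\tau}\}.$$
This number is positive, since the set is nonempty and does not contain $\bar x$. It tends to $0$ with $\tau$ by (3.10) and (3.12). Given $y\in K_{R+\tau}$, take $z=\bar x$ if $y\notin A(\bar x)$, and $z=y$ otherwise. In both cases $y\notin A(z)$ and $\|z-\bar x\|\le\delta(\tau)$. This proves (iii). □

We now drop the standing hypotheses of Section 3.2.

**Theorem 3.8.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space $X$, and let $N:C\rightrightarrows X$ satisfy $C_1$ and $C_2$. Then there is $x^*\in C$ with $(x^*+N(x^*))\cap C=\emptyset$.*

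*Proof.* Take $j:Y\to X$ from Lemma 2.3 (i). The set $j^{-1}(C)$ is closed, convex and bounded, and $j$ maps it onto $C$. On this set the cones $j^{-1}(N(jx))$ satisfy $C_1$ and $C_2$, and the conclusion for them implies the conclusion for $N$. So we may assume that $X$ is reflexive. The hypotheses do not change under equivalent renorming. We may therefore also assume that the norm is as in Lemma 2.3 (ii) and that $C$ has diameter at most $1$.

Suppose that the conclusion fails, so that (3.1) holds. Take $a,\bar x,R$ and $\delta(\tau)$ from Lemma 3.7. Choose $y_0,\rho$ as in (3.2), and put $t=\rho/4$. Fix $\tau>0$ so small that $\sqrt{\delta(\tau)}\le\rho/4$, and set
$$\delta_i=\Big(1-\frac t2\Big)^i\delta(\tau),\qquad r_i=R+\frac{1+2^{-i}}2\,\tau,\qquad i=0,1,\dots$$

We construct points $x_i\in K_{R+\tau}$ such that $x_i$ $\delta_i$-blocks $K_{r_i}$. Start with $x_0=\bar x$. If $\|x_i-\bar x\|\le\rho/4$, apply Lemma 3.4 to $K=K_{r_{i+1}}$, which contains $\bar x$. It gives the next point in the form
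$$x_{i+1}=(1-t)x_i+tk_i,\qquad k_i\in K_{r_{i+1}} .$$
If $\|x_i-\bar x\|>\rho/4$, stop.

*Case 1.* The construction never stops. Lemma 3.5, applied to $x_i$, gives points of $C$ at which
$$g_a\ge R+\frac\tau2-\frac{16\sqrt{\delta_i}}\rho .$$
For large $i$ the right side exceeds $R$, which contradicts the definition of $R$.

*Case 2.* The construction stops at $x_i$. Each step has length at most $\rho/4$, so $\rho/4<\|x_i-\bar x\|\le\rho/2$. Lemma 3.5 gives $x_\tau^*\in C$ with
$$g_a(x^*_\tau)\ge R-\frac{16\sqrt{\delta(\tau)}}\rho,\qquad \|x_\tau^*-a\|\le R+\tau+2\sqrt{\delta(\tau)},$$
$$\|x_\tau^*-\bar x\|\ge\frac\rho4-2\sqrt{\delta(\tau)} .$$

Case 2 must occur for all small $\tau$. Let $\tau\to0$. By Lemma 3.7 (ii), the first two inequalities force $x_\tau^*\to\bar x$. This contradicts the third. □

Lemma 3.2 and Theorem 3.8 together give the main result.

**Theorem 3.9.** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space $X$, and let $f:C\times X\to\mathbb R$ satisfy $A_1$–$A_3$. Then $Sol(C,f)\neq\emptyset$.*

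Unbounded sets can be handled by a standard coercivity condition; see [4].

**Corollary 3.10.** *Let $X$ be reflexive, let $C$ be nonempty, closed and convex, and let $f$ satisfy $A_1$–$A_3$. Suppose that for some $r>0$ the following holds: for each $x\in C$ with $\|x\|>r$ there is $y\in C$ with $\|y\|<\|x\|$ and $f(x,y)\le0$. Then $Sol(C,f)\ne\emptyset$.*

*Proof.* Choose $r'>r$ such that $C'=C\cap B(0,r')$ is nonempty, and take $x^*\in Sol(C',f)$. There is $y\in C$ with $\|y\|<r'$ and $f(x^*,y)\le0$: use $y=x^*$ if $\|x^*\|<r'$, and the hypothesis otherwise. Then $f(x^*,y)=0$, and $y$ is a local minimizer of the convex function $f(x^*,\cdot)$ on $C$. It is therefore a global minimizer, so $x^*\in Sol(C,f)$. □

## 4. Multivalued and vector variational inequalities

Throughout this section, $C$ is a nonempty weakly compact convex subset of a real Banach space $X$.

### 4.1. Multivalued variational inequalities

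We first justify the statement about rays made in the introduction. Results of this kind are studied in [13].

**Remark 4.1.** Let $F$ have nonempty values and be Hausdorff continuous on an open set. Suppose that (1.3) holds with "for all $v$" in place of "for some $v$". Let $u,u'\in F(x)$ and $\langle u,d\rangle\ge0$. Choose $v_t\in F(x+td)$ with $v_t\to u'$ as $t\downarrow0$. Then $\langle v_t,d\rangle\ge0$, and so $\langle u',d\rangle\ge0$. It follows that $u'$ is a nonnegative multiple of $u$.

**Theorem 4.2.** *Let $F:\Omega\rightrightarrows X^*$ be norm-to-weak\* upper semicontinuous, with nonempty weak\* compact convex values. Assume one of the following:*

(i) *$\Omega=C$ and $F$ is relaxed pseudomonotone;*

(ii) *$\Omega$ is an open set containing $C$ and $F$ is relaxed quasimonotone on $\Omega$.*

*Then Problem (1.2) has a solution.*

*Proof.* By Lemma 2.4, the function $h(x,v)=\sigma_{F(x)}(v)$ is jointly upper semicontinuous on $\Omega\times X$.

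(i) The bifunction $f(x,y)=h(x,y-x)$ satisfies $A_1$ and $A_2$. Let $f(x,y)\ge0$ and $z\in(x,y)$. Then $\langle u,z-x\rangle\ge0$ for some $u\in F(x)$. By (1.3), $\langle v,z-x\rangle\ge0$ for some $v\in F(z)$, and so $f(z,y)\ge0$. Thus $A_3$ holds.

Theorem 3.9 gives $x^*\in C$ with
$$\inf_{y\in C}\max_{u\in F(x^*)}\langle u,y-x^*\rangle\ge0 .$$
Since $F(x^*)$ is weak\* compact and convex, the minimax theorem [18] provides $u^*$.

(ii) We may assume that $0\notin F(x)$ for every $x\in C$, since a zero solves (1.2). Let $x,y\in C$, $u\in F(x)$ and $\langle u,y-x\rangle\ge0$. Choose $e\in X$ with $\langle u,e\rangle>0$. For small $s>0$, the point $y_s=y+se$ lies in $\Omega$ and satisfies $\langle u,y_s-x\rangle>0$. Hence $h(y_s,y_s-x)\ge0$. Letting $s\downarrow0$ gives $h(y,y-x)\ge0$. So $F$ is relaxed pseudomonotone on $C$, and (i) applies. □

In a Hilbert space, a Hausdorff–Lipschitz operator with nonempty closed bounded convex values meets the continuity and compactness requirements of Theorem 4.2. For such an operator on a bounded closed convex set, (1.3) alone guarantees a solution.

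### 4.2. Vector variational inequalities

Let $Y$ be a real Banach space. For $x\in C$, let $Q(x)\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and put
$$W(x)=Y\setminus(-\operatorname{int}Q(x)).$$
A map $T:C\to\mathcal L(X,Y)$ is *weakly $Q$-pseudomonotone* if
$$T(x)(y-x)\in W(x)\ \Longrightarrow\ T(y)(y-x)\in W(y)\qquad\forall x,y\in C.$$

Existence results for this class usually assume that $W$ has weakly closed graph, or that the operators $T(x)$ are completely continuous [7, 16, 20]. Weak closedness fails for natural cones. For example, let $Q=\{(s,\xi)\in\mathbb R\times\ell_2:s\ge\|\xi\|\}$, and let $(e_n)$ be the unit vector basis of $\ell_2$. The points $(-1,e_n)$ lie in $W$, but their weak limit does not. By contrast, $W$ is norm closed for every constant cone.

**Theorem 4.3.** *Suppose that $W$ has norm closed graph, that $T$ is weakly $Q$-pseudomonotone, and that $x\mapsto T(x)v$ is continuous for every $v\in X$. Then there is $x^*\in C$ such that*
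$$T(x^*)(y-x^*)\notin-\operatorname{int}Q(x^*)\qquad\forall y\in C .$$

*Proof.* Put $N(x)=\{v\in X:T(x)v\in-\operatorname{int}Q(x)\}$. This is a convex cone not containing $0$. By the uniform boundedness principle, $(x,v)\mapsto T(x)v$ is jointly continuous. So $N$ has open graph, and $C_1$ holds.

Let $x,y\in C$, $y-x\notin N(x)$ and $z\in(x,y)$. Then $z-x\notin N(x)$, and weak $Q$-pseudomonotonicity gives $z-x\notin N(z)$. Since $y-z$ is a positive multiple of $z-x$, condition $C_2$ follows. Now apply Theorem 3.8. □

## 5. Examples

The first two examples show that neither weak compactness nor $A_3$ can be dropped from Theorem 3.9.

**Example 5.1.** Let $C$ be a nonempty closed bounded convex set which is not weakly compact. By James's theorem [14], some $u\in X^*$ does not attain its infimum on $C$. The bifunction $f(x,y)=\langle u,y-x\rangle$ satisfies $A_1$–$A_3$, but $Sol(C,f)=\emptyset$. Thus the solvability of all problems satisfying $A_1$–$A_3$ characterizes weak compactness among nonempty closed bounded convex sets.

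**Example 5.2.** Let $C$ be the unit ball of $\ell_2$, and let
$$Sx=\big(\sqrt{1-\|x\|^2},x_1,x_2,\dots\big)$$
be the standard continuous self-map of $C$ without fixed points (compare [15]). The bifunction $f(x,y)=\langle x-Sx,y-x\rangle$ satisfies $A_1$ and $A_2$, but $f(x,Sx)<0$ for every $x\in C$.

The last example shows that Theorem 4.2 cannot be reduced to the single-valued theory by taking a selection. It also shows that weak limits of solutions need not be solutions.

**Example 5.3.** On the unit ball $C$ of $\ell_2$ there is a Hausdorff–Lipschitz, relaxed pseudomonotone operator with nonempty closed bounded convex values which has no quasimonotone selection and whose solution set is not weakly closed.

Let $E$ be a three-dimensional subspace. Choose pairwise disjoint oriented lines $\ell_1,\ell_2,\dots$ in $E$, with unit directions $p_i$, which meet $\operatorname{int}C$ and are dense among all such oriented lines. They can be chosen inductively, since the lines meeting a given line form a nowhere dense set.

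We claim that, for some $n$, no quasimonotone map $u:C\to\ell_2$ satisfies

$$\langle u(x),p_i\rangle<0\qquad\forall x\in\ell_i\cap C,\ i\le n. \tag{5.1}$$

Suppose that such a map exists for every $n$. Project these maps onto $E$, normalize them, and take pointwise limits along a free ultrafilter. We obtain a quasimonotone unit vector field $u$ on $G=C\cap\bigcup_i\ell_i$ with $\langle u,p_i\rangle\le0$ on $\ell_i\cap C$.

Take a sequence in $G$ tending to $0$, with no three terms collinear, along which $u$ converges to a unit vector $e$. Three of its terms $x_1,x_2,x_3$ satisfy $\langle u(x_j),e/2-x_j\rangle>0$. Choose $y_*\in E$ close to $e/2$ and off their plane. For $y\in G$ near $y_*$, the vectors $y-x_j$ form a basis of $E$, and quasimonotonicity gives $\langle u(y),y-x_j\rangle\ge0$ for $j=1,2,3$. By density, some $\ell_i$ contains such a point $y$ and has a direction $p_i$ with positive coordinates in this basis. Then $\langle u(y),p_i\rangle>0$, a contradiction. This proves the claim.

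Fix such an $n$. Choose $\gamma>0$ so small that the closed $2\gamma$-neighborhoods of $\ell_1,\dots,\ell_n$ are disjoint and that $\ell_1$ contains a point $x_0$ with $\|x_0\|+2\gamma<1$. Let $\chi_i:C\to[0,1]$ be Lipschitz, equal to $1$ within distance $\gamma$ of $\ell_i$, and equal to $0$ at distance at least $2\gamma$.

On $\ell_i$ choose two distinct points $b_{i1},b_{i2}$ of norm at least $2$ which precede $C$ in the orientation of the line. For $0<\epsilon\le1/2$, define
$$F_i(x)=\operatorname{conv}\bigcup_{j=1,2}B\Big(b_{ij}-x,\ \sqrt{\|x-b_{ij}\|^2-\epsilon^2}\Big),\qquad F(x)=\sum_{i=1}^n\chi_i(x)F_i(x).$$
Then $F$ is Hausdorff–Lipschitz on $C$, with nonempty closed bounded convex values.

For $x\in C$, the inequality $\sigma_{F_i(x)}(v)<0$ holds exactly when the ray $\{x-sv:s\ge0\}$ meets both open balls of radius $\epsilon$ about $b_{i1}$ and $b_{i2}$. These balls miss $C$, so the condition depends only on the oriented line through $x$ with direction $v$. If $\epsilon$ is small enough, the condition also forces $\operatorname{dist}(x,\ell_i)\le\gamma$, and hence $F(x)=F_i(x)$.

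Therefore $\sigma_{F(y)}(y-x)<0$ implies $\sigma_{F(x)}(y-x)<0$ for $x,y\in C$, which is (1.3). Every selection of $F$ satisfies (5.1), so none is quasimonotone.

Finally, let $(e_m)$ be an orthonormal sequence in $E^\perp$. Then $F(x_0+2\gamma e_m)=\{0\}$, so these points solve (1.2). Their weak limit $x_0$ lies in $\operatorname{int}C$ and satisfies $0\notin F(x_0)$, so it is not a solution.
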